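# Stochastic Gradient Descent with a Logarithmic Shuffle Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems that train from disk often replace the full data shuffle with a two-level one: they load $n$ random blocks out of $N$ and shuffle only those. Xu et al., who named this method CorgiPile, found that a small buffer matches a full shuffle even on sorted data. The known convergence bounds do not explain this. They contain a clustering factor that can equal the block size, and their leading term barely depends on the buffer.

This paper shows that the buffer must hold about $\log N$ blocks, and that this is enough. The tuples are i.i.d., with concentrated features in dimension $d$ and arbitrary labels. An adversary sees all $m$ tuples and then packs them into blocks. We prove that the output of CorgiPile acts as fresh data, with error $O(\sqrt{\log N/n}+\sqrt{d/m})$. This holds for every optimizer and for norm-bounded models, including deep ReLU networks of any width. For smooth non-convex networks of fixed width, we prove that SGD follows the same learning curve as under a full shuffle once $n\gg\log N$, at the usual step size and for every block size. The threshold is sharp: with $n=O(\log N)$, logistic regression on a sorted Gaussian table loses a constant in test loss.

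## 1 Introduction

Stochastic gradient descent (SGD) works best when it sees examples in random order. Storage devices deliver examples in blocks, and the examples in one block are often alike, because tables are sorted by label, by time or by some features. A full shuffle removes the similarity, but it can cost more than the training itself.

**Two-Level Shuffling.** CorgiPile [1] reads the $N$ blocks of a table in random order, $n$ at a time, and shuffles the tuples of those $n$ blocks in memory. In the experiments of [1] it matches a full shuffle for linear models and for deep networks. On the two largest in-database tables, a buffer holding 2% of the data is enough. Shuffling the blocks alone is not enough.

**A Gap between Theory and Practice.** The bound proved in [1] has leading term $(1-\alpha)h_D\sigma^2/T$ after $T$ tuples. Here $\sigma^2$ is the gradient variance, $\alpha=(n-1)/(N-1)$, and $h_D$ measures clustering. Three things are left unexplained.

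- The factor $h_D$ is assumed, and it can be as large as the block size $b$.
- The buffer enters only through $1-\alpha$, so a 2% buffer appears hardly better than one block.
- The step size must be $O(1/(nb))$. This excludes the case that matters most for the buffer, in which the model has time to adapt to the blocks in memory.

**Existing Approaches.** Later work reduces $h_D$ by rewriting the table [2], or takes the block variance as a given parameter [3]. Neither says how large a buffer an unmodified table needs.

**Our Contributions.** We address the following question.

> *How many blocks must the buffer hold so that training behaves as it does after a full shuffle, however the table was arranged?*

**C1. A Buffer Represents the Table.** For every layout, $n$ random blocks approximate the test loss of all models simultaneously. The error is that of $nb$ independent samples plus $\sqrt{\log N/n}$ (Theorem 1). Treating each block as one sample gives only $\sqrt{d/n}$.

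**C2. A Guarantee for Every Optimizer.** Given everything read so far, the next tuple acts as a fresh sample (Theorem 2). Thus every regret bound gives the test-loss guarantee it gives under a full shuffle, up to a small additive error.

**C3. Convergence of SGD.** For smooth convex linear models, the slowdown is at most of order $1+b\log N/d$ (Theorem 3). For non-convex networks, the distribution of the test loss matches that under a full shuffle when $n\gg\log N$ (Theorem 4).

**C4. A Matching Lower Bound.** Sorting a Gaussian table on at most $\log_2N$ binary attributes shows that the logarithm is necessary (Theorem 5).

**Overview.** Section 2 sets up the model, and Section 3 gives two examples of layouts. Section 4 states the results. Sections 5 and 6 discuss related work and conclude. All proofs follow the references.

## 2 Preliminaries

### 2.1 Tables and Layouts

A tuple $z=(a,y)$ has features $a\in\mathbb R^d$ and a label $y$ in a standard Borel space. A *table* consists of $m=Nb$ independent tuples with law $P$, where $N\ge2$. A *layout* is any measurable, possibly randomized rule that inspects the whole table and partitions it into $N$ blocks of $b$ tuples. Expectations include the draw of the table.

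**Assumption 1.** $P$ is a mixture of $M$ components. The feature law $P_c$ of each component has a mean of norm at most $1$ and satisfies the transport inequality
$$\mathsf W_2(Q,P_c)^2\le 2\,\mathrm{KL}(Q\|P_c)\qquad\text{for all }Q.$$

Here $\mathsf W_2$ is the quadratic Wasserstein distance. The inequality holds for $\mathcal N(0,I_d)$ [6], for laws with log-Sobolev constant $1$ [7], and for their images under $1$-Lipschitz maps. Feature vectors may therefore have norm about $\sqrt d$. Nothing is assumed about the labels. We regard the component index $c$ as part of $y$.

### 2.2 CorgiPile

We analyze the algorithm as it is implemented in [1]. Let $n$ divide $N$. Each epoch proceeds as follows.

1. **Order** the $N$ blocks uniformly at random.
2. **Load** the next $n$ blocks into the buffer.
3. **Emit** the $nb$ buffered tuples in uniformly random order, and return to step 2.

The emitted tuples are $z_1,z_2,\dots$. Under a full shuffle, the first $m$ emitted tuples would be i.i.d. with law $P$.

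### 2.3 Models

A model applies a matrix $W\in\mathbb R^{k\times d}$ to the features and incurs the loss $\phi(Wa,y)$. The function $\phi$ contains all later layers. It ranges over a class $\mathcal H$ of functions that are $1$-Lipschitz in the first argument and satisfy $|\phi(0,y)|\le1$. For a signed measure $\nu$, put
$$\|\nu\|_{\mathcal H}=\sup_{\phi\in\mathcal H,\ \|W\|_F\le1}\Big|\int\phi(Wa,y)\,d\nu\Big|.$$
We assume that such suprema can be taken over a countable subclass.

The class has *complexity* $\Gamma$ if it satisfies the usual norm-based Rademacher bound. That is, for all finite lists of vectors $v_l$ of any dimension, labels $y_l$ and weights $w_l\ge0$,
$$\mathbb E_\epsilon\sup_{\phi\in\mathcal H,\ \|U\|_F\le1}\Big|\sum_l\epsilon_lw_l\,\phi(Uv_l,y_l)\Big|\le\Gamma\Big(\sum_lw_l^2(1+\|v_l\|^2)\Big)^{1/2},\tag{1}$$
where the $\epsilon_l$ are independent uniform signs. Two examples are the following.

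- A single $\phi$ has $\Gamma=O(\sqrt k)$, by vector contraction [10]. This covers logistic regression and SVM.
- A Lipschitz loss of a scalar-output ReLU network of depth $D$, with layers of Frobenius norm at most $1$, has $\Gamma=O(\sqrt D)$ for all widths. This follows from contraction, positive homogeneity and [11, Theorem 1].

Other norm bounds only rescale the results.

## 3 Data Layouts for SGD

The first example shows that Assumption 1 allows severe clustering. The second shows that a bound on the covariance could not replace it.

**Example 1.** Sort standard Gaussian features by the signs of their first $\log_2N$ coordinates. For large $b$, each block lies almost entirely in one orthant, and its mean has squared norm about $(2/\pi)\log_2N$. For a linear loss, $h_D$ is then of order $b\log N/d$, which grows without bound with the block size.

**Example 2.** Let $a$ be uniform on $\{\pm\sqrt d\,e_j\}$, which also has identity covariance. Suppose $2d$ divides $N$ and $n\le N/2$, and sort the table by $a$. For large $b$, each block holds essentially one value. The mean of $n$ random blocks then has expected squared norm of order $d/n$, so the buffer needs about $d$ blocks.

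We will show that under Assumption 1, no layout is substantially worse than Example 1.

| Analysis | Dependence on the layout | Effect of the buffer | Optimizer |
|---|---|---|---|
| CorgiPile [1] | assumed factor $h_D\le b$ | factor $1-\alpha$ | SGD, step $O(1/(nb))$ |
| Corgi² [2] | assumed factor $h_D\le b$ | $h_D\to1+h_D/n$ after a rewrite | SGD, step $O(1/(nb))$ |
| Theorem 2 (under Assumption 1) | **none** | **error $\sqrt{\log N/n}$, tight** | **any** |

## 4 CorgiPile on Arbitrary Layouts

**Notations and Definitions.**

- $\lambda=M+\log N$.
- $\hat P_n$ is the empirical law of the tuples in $n$ blocks drawn without replacement.
- $\mu_t$ is the conditional law of $z_t$ given $z_1,\dots,z_{t-1}$.
- $F$ denotes the test loss, that is, the expected loss under $P$.
- $\lesssim$ hides an absolute constant unless stated otherwise.

Assumption 1 is in force throughout.

### 4.1 The Buffer and the Stream

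**Intuition.** A layout makes one choice out of $N$ for each tuple, so it can introduce only $\log N$ nats of information per tuple. By the transport inequality, this amounts to moving each feature vector a distance of about $\sqrt{\log N}$. Such a move is not small, and it can change every prediction.

The main step is to transport all blocks to the *same* random point. The $n$ blocks then behave like $n$ points in a ball of radius $\sqrt{\log N}$, in place of $\sqrt d$, and we apply (1) inside that ball.

**Theorem 1.** *For every layout and every $1\le n\le N$,*
$$\mathbb E\|\hat P_n-P\|_{\mathcal H}\lesssim\Gamma\Big(\sqrt{\frac{\lambda}{n}}+\sqrt{\frac d{nb}}\Big).$$

The second term is the standard bound for $nb$ independent samples. The first is the entire cost of the layout.

**Theorem 2.** *For every layout and every $T\le m$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\mu_t-P\|_{\mathcal H}\lesssim\Gamma\Big(\sqrt{\frac{\lambda}{n}}+\sqrt{\frac dm}\Big).$$
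*For $T>m$, the same bound holds with $nb$ in place of $m$.*

In the first epoch, the dimension appears only through the generalization error of the whole table. The buffer may hold fewer than $d$ tuples.

**Comparison to a full shuffle.** Consider any optimizer that chooses a model from the class after each tuple. It may use momentum, mini-batches or adaptive steps. In the first epoch after a full shuffle, its expected loss on the next tuple equals its expected test loss. Theorem 2 bounds the average error in this identity under CorgiPile. Each $z_t$ also has marginal law $P$. Hence, for $T\le m$,
$$\mathbb E[\text{average excess test loss}]\le\frac{\mathbb E[\text{regret}]}T+O\Big(\Gamma\sqrt{\lambda/n}+\Gamma\sqrt{d/m}\Big).$$

### 4.2 Convergence Analysis

**Convex objective.** With a suitable step size, the cost of the layout also decreases with $T$, even for a small buffer.

**Theorem 3.** *Let $f(x;z)=\ell(x\cdot a,y)$, where $\ell(\cdot,y)$ is convex, $1$-Lipschitz and $1$-smooth, and $|\ell(0,y)|\le1$. Let $n\le N/4$ and $T\le m/2$. Run SGD from $x_0=0$, projected onto the unit ball, with step size $\eta=(T(d+b\lambda))^{-1/2}$. For every layout, the average $\bar x$ of $x_0,\dots,x_{T-1}$ satisfies*
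$$\mathbb EF(\bar x)-\min_{\|x\|\le1}F(x)\lesssim\sqrt{\frac{d+b\lambda}T}.$$

The standard rate after a full shuffle is $\sqrt{d/T}$. So $1+b\lambda/d$ takes the place of $h_D$, and no layout changes the rate when $b\lambda\lesssim d$.

**Non-convex objective.** Equal upper bounds do not imply that two runs behave alike. The next theorem compares the runs directly, without reducing the step size.

Let $W$ range over a linear subspace of $\mathbb R^{k\times d}$, with orthogonal projection $\Pi$. Let the loss be $\ell(Wa,y)$, where the derivatives of $\ell(\cdot,y)$ of orders one to four are bounded by $B$. Put $\psi=\nabla\ell$. SGD is
$$W_t=W_{t-1}-\eta\,\Pi\big(\psi(W_{t-1}a_t,y_t)\,a_t^\top\big),$$
started from a fixed $W_0$ with $\|W_0\|_F\le1$. The subspace allows weight sharing. Rows that see only a constant feature can serve as trainable parameters of later layers. Let $W'_t$ be the same recursion after a full shuffle.

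**Theorem 4.** *Let $\eta\le1/d$, $\eta T\le\tau$ and $T\le m$. Suppose that*
$$\varepsilon:=\sqrt{\frac{\log N}n}+\sqrt{\frac dm}+\sqrt{\eta\log N}\le\frac12.$$
*Let $\Phi$ and its first three derivatives be bounded by $1$ in operator norm. Then, for every layout,*
$$|\mathbb E\Phi(W_T)-\mathbb E\Phi(W'_T)|\le C\,\varepsilon\log^2(1/\varepsilon),$$
*where $C$ depends only on $k,M,B$ and $\tau$.*

Up to scaling, $\Phi$ may be any smooth, compactly supported function of the test loss. So the two test losses have asymptotically the same distribution at every point of the learning curve. The theorem includes $\eta=1/d$, where gradient noise affects that curve at leading order [16, 17].

**Tightness.** Let $N$ be a power of two, $n\le N/2$, $q=\min\{n,\log_2N\}$ and $d\ge q$. Let $a\sim\mathcal N(0,I_d)$, and let $y$ be an independent uniform sign. Sort the table by the signs of the first $q$ coordinates of $ya$, breaking ties by row number.

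**Theorem 5.** *There is an absolute constant $c_0>0$ for which the following hold in the limit $b\to\infty$ followed by $T\to\infty$.*

1. *For $\mathcal H=\{(s,y)\mapsto ys\}$, the left sides in Theorems 1 and 2 have lower limit at least $c_0\sqrt{q/n}$.*
2. *Run logistic regression from $0$ with $\eta=1/T$. After a full shuffle, the excess test loss tends to $0$ in probability. Under CorgiPile, it exceeds $c_0q/n$ with lower limiting probability at least $c_0$.*

In this limit, $\varepsilon$ tends to $\sqrt{\log N/n}$. If $n=O(\log N)$, then $q/n$ is bounded away from zero. Therefore $n/\log N\to\infty$ is both necessary and sufficient for the learning curves to agree on all layouts.

For scale, a 50 GB table with 10 MB blocks has $\log N\approx8.5$. The buffers of 1% and 2% tested in [1] then hold about 50 and 100 blocks.

## 5 Related Work

**Data shuffling strategies for SGD.** The closest works are the analysis of Xu et al. [1] and its extension by Livne et al. [2]. Nguyen, Phan and Kalagnanam [3] study block reshuffling in terms of the block-level variance. These results concern a fixed table with a given variance parameter. Work on sampling without replacement, such as [4, 5], concerns shuffles of individual tuples. Comparing the next tuple with the unread part of the table follows Shamir [4]. To our knowledge, no earlier work identifies a buffer threshold that holds for all data-dependent layouts.

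**Information and generalization.** Bounding selection bias by information is due to Russo and Zou [12] and Xu and Raginsky [13]. The ghost blocks in Theorem 2 adapt classical symmetrization, in a form close to the supersample of Steinke and Zakynthinou [14]. Assumption 1 is modeled on the isoperimetric mixtures of Bubeck and Sellke [9]. Information bounds alone give an error of order $\sqrt{\log N}$ here. The further factor $1/\sqrt n$ comes from Lemma 3, which is the main new step.

**Dynamics of SGD.** Theorem 3 applies the stability argument of Hardt, Recht and Singer [15] to whole blocks. High-dimensional learning curves for i.i.d. streams go back to Saad and Solla [16], and [17] gives general limit theorems. Theorem 4 uses a Lindeberg comparison and does not need a closed system of equations for the curve.

## 6 Conclusion

For i.i.d. tables with concentrated features, the buffer that CorgiPile needs is logarithmic in the number of blocks. It should be measured in blocks, and the required fraction of the data vanishes as the table grows.

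The guarantees are averages over the table, and the constants are not optimized. Theorems 1 and 2 allow any width and any number of epochs. Agreement of learning curves is proved only for smooth models of fixed width, over $O(1/\eta)$ steps of the first epoch.

---

# Proofs of the Theorems

## A Preliminaries

We write $\|\nu\|$ for $\|\nu\|_{\mathcal H}$ and use three standard facts.

**Fact 1.** Under each $P_c$, a $1$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ [8]. Also $\operatorname{Var}g\le\mathbb E\|\nabla g\|^2$ for smooth $g$ [7]. Consequently, $\mathbb E\|a\|^2\le2d$ and $(\mathbb E\|a\|^p)^{1/p}\le C_p\sqrt d$. If $\|W\|_F\le1$, then $\|Wa\|$ has mean at most $\sqrt2$ and Gaussian tails.

**Fact 2.** A tuple $(a,y)\sim Q$ can be coupled with a vector $\bar a$ so that $\bar a\sim P_c$ given the tuple's component $c$, and
$$\mathbb E\|a-\bar a\|^2\le2\,\mathrm{KL}(Q\|P).$$
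To see this, apply Assumption 1 given $c$, and use the chain rule for relative entropy.

**Fact 3.** In any normed space, $\mathbb E\|\sum\epsilon_lv_l\|^2\le2(\mathbb E\|\sum\epsilon_lv_l\|)^2$ [18]. For martingale differences in a Hilbert space and $p\ge2$, $\|\sum X_t\|_{L^p}^2\le C_p\sum\|X_t\|_{L^p}^2$ [19].

**The array.** List the blocks in the random order of the epoch, and order each block internally at random. Let $Z_{l,i}$ be tuple $i$ of block $l$. The law of this array is invariant under permutations of the blocks and under permutations within blocks. Each entry has law $P$.

We generate the order of each buffer from an independent *pattern*, a uniformly random sequence containing each $l\in[n]$ exactly $b$ times. The pattern says which block emits its next tuple.

By (1), any $j$ tuples with marginal law $P$, however dependent, satisfy
$$\mathbb E\Big\|\sum_{i\le j}\epsilon_i\delta_{z_i}\Big\|\le\Gamma\sqrt{3dj}.\tag{2}$$

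**Lemma 1.** *Let $r+j\le N$. Reveal any fixed set of positions in $r+j$ specified blocks of the array, and single out $j$ of these blocks. For each unrevealed position $e$ in those $j$ blocks, let $Q_e$ be the conditional law of its tuple. Then*
$$\sum_e\mathbb E\,\mathrm{KL}(Q_e\|P)\le\frac{j}{N-r}\,m\log N.$$

*Proof.* Given the table, each of the $m!$ arrangements of its rows has probability at most $1/(N!\,(b!)^N)$. Each fixed arrangement has law $P^{\otimes m}$. So the array has density at most $m!/(b!)^N\le N^m$ with respect to $P^{\otimes m}$, and its relative entropy is at most $m\log N$.

Let $\Lambda_s$ be the expected relative entropy, with respect to $P^{\otimes b}$, of block $s+1$ given the first $s$ blocks. The chain rule gives $\sum_{s<N}\Lambda_s\le m\log N$. Convexity and exchangeability show that $\Lambda_s$ is nondecreasing. Hence
$$\Lambda_r+\dots+\Lambda_{r+j-1}\le\frac j{N-r}\,m\log N.$$

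By convexity, we may reveal the other $r$ blocks completely. By the chain rule, the left side above then bounds the expected joint relative entropy of the unrevealed tuples. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. ∎

**Lemma 2.** *Let $\nu_1,\dots,\nu_S$ be exchangeable random measures, and let $\bar\nu_j$ be the average of the first $j$. If $\mathbb E\|\sum_{l\le j}\epsilon_l\nu_l\|\le A\sqrt j$ for all $j$, then $\mathbb E\|\bar\nu_j-\bar\nu_S\|\le2A/\sqrt j$ for all $j$.*

*Proof.* Suppose $j\le S/2$, and let $\bar\nu'$ be the average of the next $j$ measures. Given $\nu_1,\dots,\nu_j$ and $\bar\nu_S$, the mean of $\bar\nu_j-\bar\nu'$ is $\frac S{S-j}(\bar\nu_j-\bar\nu_S)$. By Jensen's inequality, it suffices to bound $\mathbb E\|\bar\nu_j-\bar\nu'\|$. Swapping $\nu_l$ and $\nu_{j+l}$ at random bounds this by $2A/\sqrt j$.

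If $S/2<j<S$, apply the first case to the last $S-j$ measures. This gives the bound $\frac{S-j}j\cdot\frac{2A}{\sqrt{S-j}}\le\frac{2A}{\sqrt j}$. The case $j=S$ is trivial. ∎

**Lemma 3.** *Let $Q_1,\dots,Q_n$ be laws of tuples, and put $K_l=\mathrm{KL}(Q_l\|P)$. For positive weights $w_l$ that sum to $1$,*
$$\mathbb E_\epsilon\Big\|\sum_l\epsilon_lw_lQ_l\Big\|\lesssim\Gamma A,\qquad A^2:=M\max_lw_l+\sum_lw_l^2K_l.$$

*Proof.* Draw independent *anchors* $\bar a_c\sim P_c$, one for each component. For each $l$, draw a component $c_l$ according to $Q_l$, independently of the anchors. Then draw $(a_l,y_l)$ from the coupling of Fact 2, conditioned on component $c_l$ and on $\bar a=\bar a_{c_l}$. Thus
$$(a_l,y_l)\sim Q_l,\qquad \Delta_l:=a_l-\bar a_{c_l},\qquad\mathbb E\|\Delta_l\|^2\le2K_l.$$
All these variables are independent of $\epsilon$.

For each sign vector $\epsilon$, fix a pair $(\phi_\epsilon,W_\epsilon)$ that attains the supremum in the norm, up to an arbitrarily small error. By Jensen's inequality, it suffices to bound $\mathbb E|X|$, where
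$$X=\sum_l\epsilon_lw_l\,\phi_\epsilon(W_\epsilon a_l,y_l).$$

Put $\pi_c=\sum_{l:c_l=c}w_l$ and
$$\rho_*^2=\sum_lw_l\|W_\epsilon\bar a_{c_l}\|^2=\sum_c\pi_c\|W_\epsilon\bar a_c\|^2.$$
The anchors are independent of $W_\epsilon$ and of the $c_l$. So Fact 1 gives $\mathbb E\rho_*^4\lesssim1$, even though the anchors may have norm $\sqrt d$.

For $\rho\ge1$, define vectors in $\mathbb R^{d+M}$ and a matrix by
$$v_l=\sqrt2\,\big(\Delta_l,\ \rho\,\pi_{c_l}^{-1/2}e_{c_l}\big),\qquad U=\frac1{\sqrt2}\Big[\,W_\epsilon\ \Big|\ \big(\rho^{-1}\pi_c^{1/2}W_\epsilon\bar a_c\big)_{c\le M}\Big].$$
Then $Uv_l=W_\epsilon a_l$, and $\|U\|_F\le1$ whenever $\rho_*\le\rho$. On that event, $|X|\le X_\rho$, where $X_\rho$ is the supremum in (1) for these $v_l,y_l,w_l$.

The $v_l$ do not depend on $\epsilon$, and $\sum_lw_l^2/\pi_{c_l}\le M\max_lw_l$. Therefore (1) and Fact 3 give
$$\mathbb EX_\rho^2\le2\Gamma^2\,\mathbb E\sum_lw_l^2(1+\|v_l\|^2)\lesssim\rho^2\Gamma^2A^2.$$
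Finally, split according to the size of $\rho_*$ and apply Cauchy–Schwarz:
$$\mathbb E|X|\le\|X_1\|_{L^2}+\sum_{j\ge1}\|X_{2^j}\|_{L^2}\Pr(\rho_*>2^{j-1})^{1/2}\lesssim\Gamma A\sum_{j\ge0}2^j\,2^{-2j}.\qquad∎$$

## B Proofs for CorgiPile

### B.1 Proof of Theorem 1

The empirical law $\hat P_N$ of the whole table does not depend on the layout. Ordinary symmetrization and (2) give $\mathbb E\|\hat P_N-P\|\lesssim\Gamma\sqrt{d/m}$.

Let $\nu_l$ be the empirical law of block $l$. By Lemma 2, it remains to show, for every $n$, that
$$\mathbb E\Big\|\frac1n\sum_{l\le n}\epsilon_l\nu_l\Big\|\lesssim\Gamma\sqrt{\frac{\lambda+d/b}n}.\tag{3}$$
For $b=1$, this follows from (2).

For $b\ge2$, put $h=\lfloor b/2\rfloor$. Let $\nu_l'$ and $\nu_l''$ be the empirical laws of the first $h$ and the next $h$ tuples of block $l$. Reveal the first $h$ tuples of each of the $n$ blocks, and let $Q_l$ be the conditional law of an unrevealed tuple of block $l$. Thus $Q_l$ is the conditional mean of $\nu_l''$.

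Averaging over the internal orders turns $\nu'_l$ into $\nu_l$. Two applications of Jensen's inequality therefore bound the left side of (3) by
$$\underbrace{\mathbb E\Big\|\frac1n\sum_l\epsilon_l(\nu'_l-\nu''_l)\Big\|}_{\mathcal I_1}+\underbrace{\mathbb E\Big\|\frac1n\sum_l\epsilon_lQ_l\Big\|}_{\mathcal I_2}.$$

**Bound of $\mathcal I_1$.** Swapping $Z_{l,i}$ with $Z_{l,h+i}$ preserves the law of the array. Each of the $nh$ pairs can thus be given its own random sign. By (2), $\mathcal I_1\lesssim\Gamma\sqrt{d/(nb)}$.

**Bound of $\mathcal I_2$.** Lemma 1 with $r=0$ and $j=n$ gives
$$(b-h)\sum_l\mathbb E\,\mathrm{KL}(Q_l\|P)\le nb\log N.$$
The $Q_l$ are independent of $\epsilon$. Lemma 3 with $w_l=1/n$ gives $\mathcal I_2\lesssim\Gamma\sqrt{\lambda/n}$. ∎

### B.2 Proof of Theorem 2

Fix $t$. Let $r$ be the number of blocks in earlier buffers of the current epoch. Let $J$ be the number of tuples left in the current buffer, including $z_t$. Put
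$$\omega_t=\Big(\frac{nb}J\cdot\frac N{N-r}\Big)^{1/2}.$$
Every initial segment of the increasing sequence $\sqrt{S/S},\sqrt{S/(S-1)},\dots,\sqrt{S/1}$ has average at most $2$. Apply this within buffers and across buffers, rounding $T$ up to a multiple of $nb$ if $T>nb$. This gives
$$\sum_{t\le T}\omega_t\le8T\qquad(T\le m).\tag{4}$$

**A bound for every epoch.** The law $\mu_t$ is a conditional mean of the empirical law of the $J$ remaining tuples. Lemma 2 and (2) compare that empirical law with the whole buffer. Theorem 1 compares the buffer with $P$. Hence
$$\mathbb E\|\mu_t-P\|\lesssim\Gamma\big(\sqrt{\lambda/n}+\sqrt{d/J}\big).\tag{5}$$
Averaging over $t$ proves the statement for $T>m$.

**The first epoch.** By (4), it suffices to prove
$$\mathbb E\|\mu_t-P\|\lesssim\Gamma\omega_t\big(\sqrt{\lambda/n}+\sqrt{d/m}\big).\tag{6}$$
If $N-r<4n$, then $d/J\le4\omega_t^2d/m$, and (5) implies (6). So assume $N-r\ge4n$.

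Condition on the patterns up to time $t-1$. If block $r+l$ has $b_l$ tuples left, it emits $z_t$ with probability $w_l=b_l/J$. Pair it with the unread *ghost* block $r+n+l$. Reveal the first $r$ blocks, and the first $b-b_l$ tuples of both blocks in each pair. For $b_l>0$, let $Q_l$ and $Q'_l$ be the conditional laws of the next tuples of the real block and of the ghost block.

The revealed data and the patterns determine $z_1,\dots,z_{t-1}$. Given only $z_1,\dots,z_{t-1}$, the mean of $\sum w_lQ_l$ is $\mu_t$. By exchangeability, the mean of $\sum w_lQ'_l$ equals that of $\hat P_{\rm rest}$, the empirical law of the last $N-r-n$ blocks. Therefore
$$\mathbb E\|\mu_t-P\|\le\underbrace{\mathbb E\Big\|\sum_lw_l(Q_l-Q_l')\Big\|}_{\mathcal J_1}+\underbrace{\mathbb E\|\hat P_{\rm rest}-P\|}_{\mathcal J_2}.$$

**Bound of $\mathcal J_1$.** Swapping the two blocks of a pair preserves the law of the array. It exchanges $Q_l$ with $Q'_l$ and leaves the other conditional laws unchanged. We may therefore insert independent signs $\epsilon_l$ into $\mathcal J_1$.

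Apply Lemma 1 to one block, with the other $r+2n-1$ blocks as side information. It gives
$$b_l\,\mathbb E\,\mathrm{KL}(Q_l\|P)\le\frac{m\log N}{N-r-2n+1}\le\frac{2m\log N}{N-r}.$$
Consequently,
$$\sum_lw_l^2\,\mathbb E\,\mathrm{KL}(Q_l\|P)\le\frac{2m\log N}{J(N-r)}=\frac{2\omega_t^2\log N}n,\qquad\max_lw_l\le\frac bJ\le\frac{\omega_t^2}n.$$
The same holds for $Q'_l$. Lemma 3 gives $\mathcal J_1\lesssim\Gamma\omega_t\sqrt{\lambda/n}$.

**Bound of $\mathcal J_2$.** We have $N-r-n\ge\max\{n,(N-r)/2\}$. So Theorem 1 bounds $\mathcal J_2$ by the right side of (6). ∎

### B.3 Proof of Theorem 3

Put $D=d+b\lambda$, so that the claimed bound is $O(\eta D)$. By Fact 1, $F$ is $\sqrt2$-Lipschitz, so we may assume $\eta D\le1/4$. Let $x^*$ minimize $F$ on the unit ball. The usual regret inequality is
$$\sum_{t\le T}\big(f(x_{t-1};z_t)-f(x^*;z_t)\big)\le\frac1{2\eta}+\frac\eta2\sum_{t\le T}\|a_t\|^2.$$
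Each $z_t$ has law $P$, so the right side has mean $O(T\eta D)$. By convexity of $F$, it remains to prove
$$\sum_{t\le T}\mathbb E\big[F(x_{t-1})-f(x_{t-1};z_t)\big]\lesssim T\eta D.\tag{7}$$

Condition on all patterns. Fix a block $\mathcal B$ in a buffer that is used by time $T$. That buffer is preceded by $r\le N/2$ blocks. Let $\tilde x_t$ be the run that skips the tuples of $\mathcal B$, and put $\delta_t=x_t-\tilde x_t$. Let $S$ be the maximum of $\|\delta_t\|_{L^2}$ over the times $t\le T$ in this buffer.

**Steps inside $\mathcal B$.** Suppose $z_t$ is tuple $i$ of $\mathcal B$. Then $\delta_{t-1}$ is determined by the other $r+n-1$ blocks and the first $i-1$ tuples of $\mathcal B$. Since $N-r-n\ge N/4$, Lemma 1 and Facts 1 and 2 give
$$\mathbb E|\delta_{t-1}\cdot a_t|\lesssim S\beta_i,\qquad\beta_i=\Big(\frac{b\log N}{b-i+1}\Big)^{1/2}.\tag{8}$$
For every $j\le b$, we have $\sum_{i\le j}\beta_i\le2j\sqrt{\log N}$. This step increases $\|\delta\|^2$ by at most $2\eta|\delta_{t-1}\cdot a_t|+\eta^2\|a_t\|^2$.

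**Steps outside $\mathcal B$.** Let $\theta$ be the difference between the values of $\ell'$ in the two runs. Then $|\theta|\le2$, and convexity and smoothness give $\theta\,\delta_{t-1}\cdot a_t\ge\theta^2$. So $\|\delta\|^2$ increases by at most $4\eta^2\|a_t\|^2\mathbf 1\{\eta\|a_t\|^2>2\}$. By Fact 1, all these steps together contribute $O(T\eta^2d\,e^{-1/(8\eta)})=O(\eta^2)$ in expectation.

Combining the two cases gives $S^2\lesssim\eta Sb\sqrt{\log N}+\eta^2bd$. Hence
$$S\sqrt{\log N}\lesssim\eta\big(b\log N+\sqrt{bd\log N}\big)\lesssim\eta D.\tag{9}$$

Given the other $r+n-1$ blocks, $\mathcal B$ is exchangeable with the unread blocks. So for $z_t\in\mathcal B$, Theorem 1 gives
$$\mathbb Ef(\tilde x_{t-1};z_t)=\mathbb E\int f(\tilde x_{t-1};z)\,d\hat P_{\rm rest}\ge\mathbb EF(\tilde x_{t-1})-O\big(\sqrt{D/m}\big).$$
By (8) and the Lipschitz bounds, term $t$ of (7) is at most $O(S\beta_i+\sqrt{D/m})$. Each block contributes an initial segment of its tuples, and $\sqrt{D/m}\le\eta D$. Summing and using (9) proves (7). ∎

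### B.4 Proof of Theorem 4

In this proof, constants may depend on $k,M,B$ and $\tau$. Let $u_t(W)$ be the mean of $\Phi$ after $T-t$ steps from $W$ on i.i.d. data. Thus $u_T=\Phi$ and $u_0(W_0)=\mathbb E\Phi(W'_T)$.

**Smoothness of $u_t$.** We first show that the first three derivatives of $u_t$ are $O(1)$. Move the starting point along a unit direction, and let $\xi^{(j)}_s$ be the $j$-th derivative of the $s$-th i.i.d. iterate. Differentiating the recursion gives
$$\xi_s^{(j)}=\xi_{s-1}^{(j)}-\eta\,\Pi(\kappa_s^{(j)}a_s^\top).$$
With $p_j=\|\xi^{(j)}_{s-1}a_s\|$, the coefficients satisfy
$$\|\kappa_s^{(1)}\|\lesssim p_1,\qquad\|\kappa_s^{(2)}\|\lesssim p_2+p_1^2,\qquad\|\kappa_s^{(3)}\|\lesssim p_3+p_1p_2+p_1^3.$$
Let $Y^{(j)}_{s-1}$ be the corresponding right side with each $p_i$ replaced by $\|\xi^{(i)}_{s-1}\|_F$.

By Fact 1 and Hölder's inequality, the conditional $L^p$ norm of $\kappa_s^{(j)}a_s^\top$ is at most $C_p\sqrt d\,Y^{(j)}_{s-1}$. Its conditional mean has Frobenius norm
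$$\sup_{\|U\|_F\le1}\mathbb E\big[\langle\kappa_s^{(j)},Ua_s\rangle\mid\text{past}\big]\lesssim Y^{(j)}_{s-1}.$$
Split the recursion into its conditional means and a martingale. Fact 3 gives
$$\|\xi_s^{(j)}\|_{L^p}^2\le C_p\Big(1+\eta^2(T+d)\sum_{i<s}\|Y_i^{(j)}\|_{L^p}^2\Big).$$
Here $\eta^2(T+d)\le(\tau+1)\eta$. Gronwall's inequality, applied in turn for $j=1,2,3$, bounds every fixed moment of $\xi_s^{(j)}$ by a constant. These bounds justify differentiation under the expectation. The chain rule and polarization then prove the claim.

**One step.** Put $R=2+\log(1/\varepsilon)$. Let $u$ have its first three derivatives bounded by $1$, and consider a point $W$ with $\|W\|_F\le R$. Put $G=\nabla u(W)$. Choose symmetric matrices $H_{ij}$, of operator norm at most $1$, such that
$$a^\top H_{ij}a=\nabla^2u(W)\big[\Pi(e_ia^\top),\Pi(e_ja^\top)\big].$$
Put $\theta^c_{ij}=\eta\,\mathbb E_{P_c}[a^\top H_{ij}a]$, so that $|\theta_{ij}^c|\le2$. With $\psi=\psi(Wa,y)$, define
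$$\mathcal Lu(W)=\int\Big(-\psi^\top Ga+\frac12\sum_{i,j}\theta^c_{ij}\psi_i\psi_j\Big)dP.$$
Note that $|\mathcal Lu|\lesssim\|\nabla u\|+\|\nabla^2u\|$.

Now take $W=W_{t-1}$, on the event that $\|W_{t-1}\|_F\le R$. Taylor's formula gives
$$\big|\mathbb E[u(W_t)\mid z_1,\dots,z_{t-1}]-u(W)-\eta\mathcal Lu(W)\big|\lesssim\eta(\mathcal G_1+\mathcal G_2+\mathcal G_3+\mathcal G_4),\tag{10}$$
where
$$\mathcal G_1=\Big|\int\psi^\top Ga\,d(\mu_t-P)\Big|,\qquad\mathcal G_2=\sum_{c',i,j}\Big|\int\mathbf 1\{c=c'\}\psi_i\psi_j\,d(\mu_t-P)\Big|,$$
$$\mathcal G_3=\sum_{i,j}\int|\eta\,a^\top H_{ij}a-\theta_{ij}^c|\,d\mu_t,\qquad\mathcal G_4=\eta^2\int\|a\|^3\,d\mu_t.$$
We set these four terms to zero off that event.

**Bounds of $\mathcal G_1$ and $\mathcal G_2$.** Let $\pi_R$ be the projection onto the ball of radius $R$ in $\mathbb R^k$. The matrix that stacks $W/(2R)$ and $G/2$ has Frobenius norm at most $1$. Write $(s,s')$ for its product with $a$, and consider the functions
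$$\psi(2Rs,y)^\top\pi_R(2s'),\qquad(\|2s'\|-R)_+,\qquad\mathbf 1\{c=c'\}(\psi_i\psi_j)(2Rs,y).$$
After division by $O(R^2)$, they form a fixed finite class $\mathcal H$ with $\Gamma=O(1)$.

The error made by replacing $Ga$ with $\pi_R(Ga)$ is at most a constant times the second function. By Fact 1, that function has mean $O(e^{-R})$ under $P$. Hence (6) gives
$$\mathbb E[\mathcal G_1+\mathcal G_2]\lesssim R^2\,\mathbb E\|\mu_t-P\|_{\mathcal H}+e^{-R}\lesssim\omega_tR^2\varepsilon.$$

**Bounds of $\mathcal G_3$ and $\mathcal G_4$.** The tuple $z_t$ is uniform among the $J$ tuples left in the buffer. Lemma 1 with $j=n$ and convexity therefore give $\mathbb E\,\mathrm{KL}(\mu_t\|P)\le\omega_t^2\log N$.

Couple $a_t$ with $\bar a$ by Fact 2, conditionally on the past. Both vectors have unconditional second moment at most $2d$. Cauchy–Schwarz gives
$$\mathbb E|a_t^\top H_{ij}a_t-\bar a^\top H_{ij}\bar a|\lesssim\omega_t\sqrt{d\log N}.$$
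By Fact 1, $\bar a^\top H_{ij}\bar a$ has variance at most $8d$ given the past and the component. Since $\eta\le1/d$, we get $\mathbb E\mathcal G_3\lesssim\omega_t\sqrt{\eta\log N}$. Also $\mathbb E\mathcal G_4\lesssim\eta^2d^{3/2}\le\sqrt\eta$.

The error in (10), restricted to $\|W_{t-1}\|_F\le R$, therefore has mean $O(\eta\omega_tR^2\varepsilon)$. By (4), these errors sum to $O(R^2\varepsilon)$. The same bound holds for a step from $W_{t-1}$ that uses a fresh sample, where $\mu_t$ is replaced by $P$.

**Leaving the ball.** Let $\sigma$ be the first time at which $\|W_t\|_F>R$. Let $\chi(s)=1/(1+e^{-s})$, and put
$$V(W)=\chi\Big(\sqrt{1+\|W\|_F^2}-R\Big).$$
The first three derivatives of $V$ are $O(1)$, and $|\mathcal LV|\lesssim V$. Moreover, $V(W_0)\lesssim e^{-R}$, and $V\ge1/2$ outside the ball. Apply (10) to $V$ up to time $\sigma$, and use Gronwall's inequality:
$$\Pr(\sigma\le T)\le2\,\mathbb EV(W_{T\wedge\sigma})\lesssim e^{-R}+R^2\varepsilon\lesssim R^2\varepsilon.$$

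**Comparison of the runs.** We have
$$\mathbb Eu_{T\wedge\sigma}(W_{T\wedge\sigma})-u_0(W_0)=\sum_{t\le T}\mathbb E\Big[\mathbf 1\{\sigma\ge t\}\big(u_t(W_t)-u_{t-1}(W_{t-1})\big)\Big].$$
By definition, $u_{t-1}(W_{t-1})$ is the mean of $u_t$ after one fresh step from $W_{t-1}$. Apply (10) to $u_t$ for both the actual step and the fresh step. The terms $u_t+\eta\mathcal Lu_t$ cancel, so the sum is $O(R^2\varepsilon)$.

Finally, $\mathbb Eu_{T\wedge\sigma}(W_{T\wedge\sigma})$ differs from $\mathbb E\Phi(W_T)$ by at most $2\Pr(\sigma\le T)$. ∎

### B.5 Proof of Theorem 5

Put $v=ya\sim\mathcal N(0,I_d)$. For $s\in\{\pm1\}^q$, padded with zeros to length $d$, let $P^s$ be the law of $v$ given that its first $q$ coordinates have signs $s$. This law has mean $\sqrt{2/\pi}\,s$ and covariance at most $I_d$.

**The limiting stream.** As $b\to\infty$, each sign vector occurs $m2^{-q}+o(b)$ times, in probability. So each sign vector fills $N2^{-q}$ blocks, apart from a vanishing fraction of their tuples. Given all the signs, the tuples are independent with laws $P^s$.

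For fixed $T$, the vectors $v_1,\dots,v_T$ therefore converge in total variation to the following experiment. Draw $s_1,\dots,s_n$ without replacement from a list containing $N2^{-q}$ copies of each sign vector. Then sample independently from $Q=\frac1n\sum_lP^{s_l}$.

Put $\bar s=\frac1n\sum_ls_l$ and $\beta=1+\|\frac1n\sum_ls_ls_l^\top\|$. Then
$$\mathbb E\|\bar s\|^2=\frac qn\cdot\frac{N-n}{N-1}\ge\frac q{2n},\qquad\mathbb E\|\bar s\|^4\le\frac{3q^2}{n^2},\qquad\mathbb E\beta\lesssim1.$$
The last two bounds use the fact that sampling with replacement can only increase the mean of a convex function of the sum [20, Theorem 4]. The proof given there applies to vectors. The last bound also uses $q\le n$ and the fact that an $n\times q$ matrix of independent signs has expected squared operator norm $O(n+q)$ [21, Theorem 4.4.5].

By the Paley–Zygmund and Markov inequalities, with probability at least $1/100$,
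$$\|\bar s\|^2\ge\frac q{4n}\qquad\text{and}\qquad\beta\lesssim1.\tag{11}$$

**Part 1.** Here $\|\hat P_n-P\|_{\mathcal H}$ is the norm of the mean of $v$ over the buffer. It converges in law to $\sqrt{2/\pi}\,\|\bar s\|$, so (11) gives the first claim.

For the second claim, let $x_t$ be the unit vector along $v_1+\dots+v_{t-1}$, for $t\ge2$. Then $\mathbb E\|\mu_t-P\|_{\mathcal H}\ge\mathbb E[x_t\cdot v_t]$. The law of $\|v_t\|$ does not depend on $b$, so we may pass to the limiting experiment. There, by the law of large numbers, the right side tends to $\sqrt{2/\pi}\,\mathbb E\|\bar s\|$ as $t\to\infty$.

**Part 2.** The test loss is
$$F(x)=\log2+\mathbb E\log\cosh(v\cdot x/2).$$
Hence $F(x)-F(0)\gtrsim\min\{\|x\|^2,1\}$.

As $T\to\infty$ with $\eta=1/T$, SGD on i.i.d. samples converges in probability to the gradient flow at time $1$. Indeed, the accumulated noise has variance $O(d/T)$, and Gronwall's inequality applies. After a full shuffle, the flow stays at the minimizer $0$.

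Under CorgiPile, the limit is the flow $\xi$ of $F_Q(x)=\int\log(1+e^{-v\cdot x})\,dQ$. This function is convex and $\beta$-smooth, and $g=\nabla F_Q(0)$ has norm $\|\bar s\|/\sqrt{2\pi}$. Smoothness gives $\|\nabla F_Q(\xi(t))\|\ge e^{-\beta t}\|g\|$. Together with convexity, this yields
$$\|g\|\,\|\xi(1)\|\ge F_Q(0)-F_Q(\xi(1))=\int_0^1\|\nabla F_Q(\xi(t))\|^2dt\ge\frac{1-e^{-2\beta}}{2\beta}\|g\|^2.$$
On the event (11), it follows that $\|\xi(1)\|^2\gtrsim q/n$. Since $q\le n$, the excess test loss is at least a constant times $q/n$. ∎
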